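# Sharp Step-Size Thresholds and Worst-Case Rates for Compressed Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** Compressed Personalized Federated Learning (CPFL) trains a shared backbone and local heads, and uploads only a compressed backbone update in each round. Cao et al. use it to reconstruct vehicular Digital Twins (DTs) and state a non-convex convergence bound for it. This paper shows that the stated bound fails under Top-$k$ compression and replaces it with a sharp analysis of the same algorithm. We first determine, up to absolute constants, which backbone and head step sizes are stable under strong compression. With equal step sizes $\eta$, $E\ge3$ local steps, smoothness $L$ and compression ratio $\omega$, the threshold is $LE\eta\asymp\omega^{1/4}$. Below it, our bound holds for every contractive compressor. Above it, Top-$k$ can keep the gradient large forever, even with one vehicle and exact gradients. Larger head step sizes produce two further regimes, both also sharp. For equal step sizes, we then match every term of the bound from below and identify the error floor with its exact constant. After tuning, the optimization term over $T$ rounds is of order $1/(\omega^{5/4}T)$.

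## I. Introduction

A Vehicle-to-Infrastructure (V2I) DT must be retrained as the radio environment changes. In the framework of Cao et al. [1], each vehicle takes $E$ stochastic gradient steps on a shared backbone and a private head. It then uploads a sparsified and quantized backbone update, and an edge server averages the uploads. The compression residual is discarded. Since the reconstruction latency grows with the number of rounds, one needs to know how fast this procedure converges and for which step sizes.

Theorem 1 of [1] addresses this question. For $\eta_w\le c/(LE)$ and $\eta_v\le c/L$, it bounds an averaged stationarity measure by

$$
\frac{4(F^0-F^\star)}{ET}\Big(\frac1{\eta_w}+\frac1{\eta_v}\Big)+C_1L(\eta_w+\eta_v)\sigma^2+C_2L\eta_wE^2\gamma^2+C_3L(1-\omega)\eta_wE^2(\sigma^2+\gamma^2), \tag{1}
$$

where $\sigma^2$ bounds the gradient noise and $\gamma^2$ the heterogeneity. However, the proof in [1] averages uncompressed local models, and two effects are missed. First, biased compression leaves an error that small step sizes do not remove. Second, compression interacts with local steps. A discarded coordinate moves during each round and is then reset, and this repeated motion can drive the other coordinates indefinitely.

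### A. Related Work

Without compression, shared and personal parameters were analyzed by Pillutla et al. [2], and more sharply by Chen et al. [3]. Beznosikov et al. [4] showed that directly averaging biased compressed gradients can diverge. For one step per round, Ajalloeian and Stich [5] derived an error floor for biased gradient oracles and showed it to be tight for an abstract oracle. The form of our floor is the one their analysis suggests. Ortega et al. [6] treated one step per round under relative heterogeneity. With exact gradients and identical clients, these works give the rate $1/(\omega T)$.

The closest result with local steps is Theorem 1 of Li and Li [7]. It has a non-vanishing noise term, covers no personal heads, and needs an additional assumption on the average of the compressed updates. Its step-size condition, as stated in the arXiv version, does not tighten as $\omega\to0$. The additional assumption is automatic for one client, so our Theorem 2 shows that a restriction is needed there as well. We know of no earlier sharp step-size threshold or matching rate for direct biased compression with local steps, even without heads.

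Error feedback and control variates [7]–[9], repeated compression [10], and unbiased compression [11] avoid the floor by changing the algorithm. Our subject is the algorithm of [1] itself.

Several of our tools have precedents. Moreau envelopes serve as potentials in [12] and as personalized objectives in [13]. Replacing a discrete update by the gradient of a modified loss is the idea of backward error analysis [14]. Charles and Rush [15] showed that local updates need not form a gradient field. Our unstable instances borrow the physical ideas of Stokes drift and ratchets [16], and our client-drift instance follows the pattern of [17].

### B. Motivation and Contributions

A descent argument on the loss itself gives the condition $LE\eta\lesssim\omega^{1/2}$ for equal step sizes. This is not the true threshold, because the leading effect of local steps can be absorbed into a modified potential. The next effect cannot, and Top-$k$ is able to exploit it. This leads to the following results.

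- **Convergence bound.** Theorem 1 bounds the stationarity measure of [1] for every contractive compressor and for separate backbone and head step sizes. It needs no assumption on averaged compression errors.
- **Sharp stability region.** Theorem 2 shows that the step-size condition of Theorem 1 is necessary, up to an absolute constant, in all three of its regimes when $E\ge3$ and $\omega$ is small.
- **Matching rate.** For equal step sizes, Theorem 3 and Corollary 1 give the worst-case error before and after tuning. They show that the heterogeneity term of (1) can be reduced by the factor $L\eta$, while its compression term is false for every $\omega=k/d<1$.

Sec. II fixes the model, Sec. III gives the upper bounds, Sec. IV gives the lower bounds, and Sec. V concludes. All proofs are in the Appendix.

## II. CPFL Convergence Problem Formulation

### A. CPFL Model Update

There are $I$ vehicles, a backbone $w\in\mathbb R^d$, and heads $\mathbf v=(v_1,\dots,v_I)$. The objective is $F(w,\mathbf v)=\frac1I\sum_if_i(w,v_i)$. In round $t$, vehicle $i$ starts from $x_i^{t,0}=(w^t,v_i^t)$ and computes $x_i^{t,e}=(w_i^{t,e},v_i^{t,e})$ by

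$$
x_i^{t,e+1}=x_i^{t,e}-\big(\eta_w\hat g_{i,w}(x_i^{t,e}),\ \eta_v\hat g_{i,v}(x_i^{t,e})\big),\qquad 0\le e<E,
$$

where $\hat g_i$ is a stochastic gradient. The round ends with

$$
w^{t+1}=w^t+\frac1I\sum_i\mathcal Q(w_i^{t,E}-w^t),\qquad v_i^{t+1}=v_i^{t,E}.
$$

We use the stationarity measure of [1]:

$$
\bar{\mathcal G}_T=\frac1{TE}\sum_{t<T}\sum_{e<E}\mathbb E\Big[\|\nabla_wF(w^t,\mathbf v^t)\|^2+\frac1I\sum_i\|\nabla_vf_i(x_i^{t,e})\|^2\Big].
$$

The assumptions are those of [1], with the quantifiers made explicit as in [3] and the variance split by block.

- *Assumption 1:* Each $\nabla f_i$ is $L$-Lipschitz.
- *Assumption 2:* The stochastic gradients use independent samples across vehicles and steps. They are unbiased, with variance at most $\sigma_w^2$ in the backbone and $\sigma_v^2$ in the head.
- *Assumption 3:* $F\ge F^\star$ and $F(w^0,\mathbf v^0)-F^\star\le D$.
- *Assumption 4:* $\frac1I\sum_i\|\nabla_wf_i(w,v_i)-\nabla_wF(w,\mathbf v)\|^2\le\gamma^2$ for all $(w,\mathbf v)$.
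- *Assumption 5:* Conditionally on all preceding computation, $\mathbb E\|\mathcal Q(z)-z\|^2\le(1-\omega)\|z\|^2$, where $0<\omega\le1$.

The compressors may be correlated across vehicles. Top-$k$, which keeps $k$ entries of largest magnitude, satisfies Assumption 5 with $\omega=k/d$. Define

$$
a=LE\eta_w,\quad b=LE\eta_v,\quad m=\max\{a,b\},\quad \kappa=am\min\{m,1\}^2,\quad \nu^2=\gamma^2+\frac{\sigma_w^2}{E}.
$$

The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

### B. Normalized Form of One Round

The lemmas use the coordinates $w/\sqrt{E\eta_w}$ and $v/\sqrt{E\eta_v}$, in which both step sizes equal $1/E$. The theorems are stated in the original coordinates. The rescaled compressor still satisfies Assumption 5. With the weighted norm $|x|^2=a\|w\|^2+b\|v\|^2$, Assumption 1 becomes

$$
\frac{\|\nabla_wf_i(x)-\nabla_wf_i(x')\|^2}{a}+\frac{\|\nabla_vf_i(x)-\nabla_vf_i(x')\|^2}{b}\le|x-x'|^2. \tag{2}
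$$

The left side is the squared dual norm, so $f_i$ differs from its linearization by at most $\frac12|x-x'|^2$. Also,

$$
\|\nabla f_i(x)-\nabla f_i(x')\|\le\sqrt m\,|x-x'|,\qquad |\nabla f_i(x)-\nabla f_i(x')|\le m|x-x'|. \tag{3}
$$

Fix a round, condition on its start, and drop the index $t$. A superscript $+$ refers to the start of the next round, and a bar denotes an average over vehicles. For a random family $(z_i)$, let $\|z_i\|_{\rm r}^2=\frac1I\sum_i\mathbb E\|z_i\|^2$, and define $|z_i|_{\rm r}$ in the same way. Put

$$
g_i=\nabla f_i(x_i^0),\quad G=\nabla_wF(w,\mathbf v),\quad A=\|G\|^2,\quad B_0=\|g_{i,v}\|_{\rm r}^2,\quad B=\frac1E\sum_{e<E}\|\nabla_vf_i(x_i^e)\|_{\rm r}^2,
$$

$$
\zeta^2=E\eta_w\gamma^2,\qquad s_w^2=\eta_w\sigma_w^2,\qquad s_v^2=\eta_v\sigma_v^2,\qquad V=\zeta^2+s_w^2=E\eta_w\nu^2.
$$

Assumption 4 now holds with $\zeta$ in place of $\gamma$. The local iterates satisfy

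$$
x_i^e=x_i^0-\frac1E\sum_{j<e}\nabla f_i(x_i^j)-N_i^e. \tag{4}
$$

Here the accumulated noises $N_i^e$ have mean zero and are independent across vehicles, with $\mathbb E\|N_{i,w}^e\|^2\le s_w^2$ and $\mathbb E\|N_{i,v}^e\|^2\le s_v^2$. Finally, let

$$
X_i=w-w_i^E,\qquad Y_i=-\mathcal Q(-X_i),\qquad \mu=\mathbb E\bar X,
$$

so that $w^+=w-\bar Y$.

## III. Unified Convergence Analysis for Backbone and Heads

The first lemma controls the local motion. It allows $b$ to exceed one.

**Lemma 1.** *Let $a\le1/2$ and $\rho=2a\sqrt{A+V}+2\sqrt{ab}(\sqrt B+s_v)$. For $0\le e\le E$,*

$$
\|v_i^e-v_i^0\|_{\rm r}\le\sqrt B+s_v,\qquad \|w_i^e-w\|_{\rm r}\le\sqrt{A+V}+\rho,\qquad \|\nabla_wf_i(x_i^e)-g_{i,w}\|_{\rm r}\le\rho.
$$

*Proof:* Given in Appendix A.

The second lemma shows that an error in the update direction costs only its square, with no factor $1/\omega$.

**Lemma 2.** *For every fixed vector $H$ and every $0\le\lambda\le1/4$,*

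$$
\mathbb E\big[-\langle H,\bar Y\rangle+\lambda\|\bar Y\|^2\big]\le-\frac\omega2\|\mu\|^2+\frac{1-\omega}2\|X_i-\mu\|_{\rm r}^2+\|H-\mu\|^2+2\lambda\,\mathbb E\|\bar X-\mu\|^2.
$$

*Proof:* Given in Appendix B.

For $m\le1/2$, define the Moreau envelopes $M_{i,s}(x)=\min_p\{f_i(p)+\|p-x\|^2/(2s)\}$ for $0<s\le1$, and let $M_{i,0}=f_i$. Set

$$
\Phi_i=\frac1E\sum_{e<E}M_{i,e/E},\qquad \Phi(w,\mathbf v)=\frac1I\sum_i\Phi_i(w,v_i),\qquad \Gamma^2=a(A+V)+b(B_0+s_v^2).
$$

**Lemma 3.** *Let $m\le1/2$.*

*(i) Everywhere, $F^\star-V\le\Phi\le F$ and $\Phi_i(x')\le\Phi_i(x)+\langle\nabla\Phi_i(x),x'-x\rangle+|x'-x|^2$.*

*(ii) At the start of the round,*

$$
\|\nabla_w\Phi_i-\nabla_w\Phi\|_{\rm r}\le2\zeta,\qquad \|\nabla_w\Phi-G\|\le2\sqrt a\,\Gamma,
$$

$$
\|\nabla_v\Phi_i-g_{i,v}\|_{\rm r}\le2\sqrt b\,\Gamma,\qquad \sqrt B\le\sqrt{B_0}+2\sqrt b\,\Gamma.
$$

*(iii) We have $x_i^0-x_i^E=\nabla\Phi_i(x_i^0)+N_i^E+r_i$, where $\|r_i\|_{\rm r}^2\le32m^3\Gamma^2+2m(as_w^2+bs_v^2)$.*

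*Proof:* Given in Appendix C.

**Theorem 1.** *Under Assumptions 1–5, suppose that $\eta_v\le1/(2L)$ and $\kappa\le c\,\omega$. Then, for all $T,E\ge1$,*

$$
\bar{\mathcal G}_T\le C\Big(\frac1{\omega\eta_w}+\frac1{\eta_v}\Big)\Big[\frac D{ET}+(1-\omega+am)\,\eta_w\nu^2+L\Big(\frac{\eta_w^2\sigma_w^2}{I}+\eta_v^2\sigma_v^2\Big)\Big]. \tag{5}
$$

*Moreover, for $\eta_w=\eta_v=\eta$,*

$$
\limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \bar{\mathcal G}_T\le\frac{1-\omega}{\omega}\Big(\gamma^2+\frac{\sigma_w^2}{E}\Big). \tag{6}
$$

*Proof:* Given in Appendix D.

**Remark 1.** For $\eta_w\le1/(LE)$, the condition $\kappa\le c\,\omega$ takes three forms.

| Head step size | Stability condition |
|---|---|
| $\eta_v\le\eta_w$ | $(LE\eta_w)^4\le c\,\omega$ |
| $\eta_w\le\eta_v\le1/(LE)$ | $L^4E^4\eta_w\eta_v^3\le c\,\omega$ |
| $1/(LE)\le\eta_v\le1/(2L)$ | $L^2E^2\eta_w\eta_v\le c\,\omega$ |

Thus the heads constrain the admissible compression even though they are never transmitted.

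The same proof recovers a bound of the form (1) when the compressor is unbiased, as in [11]. One example is to keep $k$ random coordinates and multiply them by $d/k$.

**Proposition 1.** *In place of Assumption 5, suppose that the compressors are conditionally independent across vehicles, with $\mathbb E\mathcal Q(z)=z$ and $\mathbb E\|\mathcal Q(z)\|^2\le\|z\|^2/\omega$. Let $\vartheta=(1-\omega)/(\omega I)$. If $\eta_v\le1/(2L)$ and $a(m+\vartheta)\le c$, then (5) holds with $1/(\omega\eta_w)$ replaced by $1/\eta_w$ and $1-\omega$ replaced by $a\vartheta$.*

*Proof:* Given in Appendix E.

For equal step sizes and $I\ge1/\omega$, this bound is at most a constant times (1), and its compression term is smaller by a factor of order at least $\omega IE$.

## IV. Worst-Case Performance Evaluation

In this section, $\mathcal Q$ is Top-$k$ and $\omega=k/d$. The lower bounds therefore concern the sparsifier used in [1].

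### A. Necessity of the Step-Size Condition

**Theorem 2.** *Let $E\ge3$, $\eta_w\le1/(LE)$ and $\min\{\kappa,1\}\ge C\omega$. For every $D>0$, there is an instance satisfying Assumptions 1–5, with one vehicle and $\sigma_w=\sigma_v=\gamma=0$, on which*

$$
\|\nabla_wF(w^t,\mathbf v^t)\|^2\ge cLD\qquad\text{for every }t\ge0.
$$

*Proof:* Given in Appendix F.

The initial point always satisfies $\|\nabla_wF\|^2\le2LD$. Outside the stability region, CPFL may therefore never improve on this trivial guarantee by more than a constant factor. In these instances all retained entries are equal, so a subsequent quantizer that is exact on the largest magnitude changes nothing.

### B. Tightness of the Rate and the Error Floor

Let $\eta_w=\eta_v=\eta$ and $\sigma_w=\sigma_v=\sigma$. Write $\mathcal R(\eta)$ for the supremum of $\bar{\mathcal G}_T$ over all instances satisfying Assumptions 1–4, with any number of vehicles. Define

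$$
\Psi(\eta)=\frac D{\omega\eta ET}+\frac{1-\omega}{\omega}\Big(\gamma^2+\frac{\sigma^2}E\Big)+L\eta\sigma^2+L^2\eta^2E^2\gamma^2.
$$

**Theorem 3.** *Let $E\ge2$ and $\eta\le1/(LE)$.*

*(i) For all $T$, $\mathcal R(\eta)\ge c\min\{LD,\Psi(\eta)\}$. If $LE\eta\le c\,\omega^{1/4}$, then also $\mathcal R(\eta)\le C\Psi(\eta)$.*

*(ii) Let $0<p^2<\frac{1-\omega}\omega\max\{\gamma^2,\sigma^2/E\}$ and $p^2\le2LD/3$. Then some instance with two vehicles has $\|\nabla_wF(w^t,\mathbf v^t)\|^2=p^2$ in every round. If $k$ and $d$ are sufficiently large with $k/d=\omega$, depending on $p$, the maximum can be replaced by the sum. Hence the constant in (6) is exact.*

*Proof:* Given in Appendix G.

Part (ii) contradicts (1), which tends to zero when $\eta\to0$ and $\eta T\to\infty$.

**Corollary 1.** *Let $E\ge3$ and*

$$
\Psi^\star=\frac{LD}{\omega^{5/4}T}+\sqrt{\frac{LD\sigma^2}{ET}}+\Big(\frac{LD\gamma}{T}\Big)^{2/3}+\frac{1-\omega}{\omega}\Big(\gamma^2+\frac{\sigma^2}E\Big).
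$$

*Then*

$$
c\min\{LD,\Psi^\star\}\le\inf_{0<\eta\le1/(LE)}\mathcal R(\eta)\le C\Psi^\star.
$$

*Proof:* Given in Appendix H.

**Remark 2.** With $\sigma=\gamma=0$, one compressed gradient step per round gives $O(LD/(\omega T))$ [5], [6]. In the step-size range of [1], taking three or more local steps therefore increases the worst-case number of rounds by a factor of order $\omega^{-1/4}$.

## V. Conclusion

This paper determined the stability region of CPFL under strong compression, its exact error floor, and its worst-case rate for equal step sizes. The constants are not optimized, so Theorem 2 describes the scaling as $\omega\to0$. At moderate ratios, such as the 37% used in [1], the relevant obstruction is the floor of Theorem 3. The threshold for $E=2$ and the tightness of every term of (5) for very unequal step sizes remain open.

## Appendix

### A. Proof of Lemma 1

The first inequality follows from (4), the triangle inequality and Cauchy–Schwarz. Let $R$ and $\rho'$ be the maxima over $e$ of the left sides of the second and third inequalities. Since the noise has mean zero,

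$$
\big\|\tfrac eEg_{i,w}+N_{i,w}^e\big\|_{\rm r}^2\le A+\zeta^2+s_w^2=A+V.
$$

Thus (4) gives $R\le\sqrt{A+V}+\rho'$, while (2) gives $\rho'\le aR+\sqrt{ab}(\sqrt B+s_v)$. As $a\le1/2$, these imply $\rho'\le\rho$. ∎

### B. Proof of Lemma 2

Let $y=\mathbb E\bar Y$ and $q=\bar Y-\bar X$, so that $\mathbb Eq=y-\mu$. Young's inequality and polarization give

$$
-\langle H,y\rangle\le-\langle\mu,y\rangle+\|H-\mu\|^2+\tfrac14\|y\|^2=-\tfrac12\|\mu\|^2-\tfrac14\|y\|^2+\tfrac12\|\mathbb Eq\|^2+\|H-\mu\|^2.
$$

Since $\lambda\le1/4$,

$$
\lambda\mathbb E\|\bar Y\|^2\le\tfrac14\|y\|^2+2\lambda\mathbb E\|\bar X-\mu\|^2+\tfrac12\mathbb E\|q-\mathbb Eq\|^2.
$$

In the sum of these inequalities, the terms in $q$ combine to $\frac12\mathbb E\|q\|^2$. By Jensen's inequality and Assumption 5,

$$
\mathbb E\|q\|^2\le(1-\omega)\|X_i\|_{\rm r}^2=(1-\omega)\big(\|\mu\|^2+\|X_i-\mu\|_{\rm r}^2\big).
$$

The claim follows. ∎

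### C. Proof of Lemma 3

By (3), $f_i$ is $m$-smooth in the Euclidean norm. The problem defining $M_{i,s}(x)$ is therefore strongly convex. Its minimizer $p=p(x)$ satisfies the standard identities

$$
p=x-s\nabla f_i(p),\qquad \nabla M_{i,s}(x)=\nabla f_i(p),
$$

which also hold at $s=0$ with $p=x$. The first identity, (3) and $m\le1/2$ give

$$
|p(x)-p(x')|\le2|x-x'|,\qquad |p(x)-x|\le2|\nabla f_i(x)|. \tag{7}
$$

*Part (i).* By (7), $\Phi_i$ satisfies (2) with right side $4|x-x'|^2$. This proves the quadratic upper bound. Clearly $M_{i,s}\le f_i$, and

$$
M_{i,s}(x)\ge f_i(x)+\min_{u\ge0}\big\{-\|\nabla f_i(x)\|u+u^2/4\big\}=f_i(x)-\|\nabla f_i(x)\|^2.
$$

Hence $\Phi\ge F-A-B_0-\zeta^2$, with $A$ and $B_0$ evaluated at the point in question. Moving $w$ by $-G/m$ and each $v_i$ by $-g_{i,v}/m$ lowers $F$ by at least $(A+B_0)/(2m)$. Thus $A+B_0\le F-F^\star$, and $\Phi\ge F^\star-V$.

*Part (ii).* Let $p_i^e$ be the minimizer for $x=x_i^0$ and $s=e/E$. We have $|\frac eEg_i+N_i^e|_{\rm r}\le\Gamma$. By (3) and (4), the quantity $R=\max_e|x_i^e-x_i^0|_{\rm r}$ satisfies $R\le\Gamma+mR$. Together with (7), this yields

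$$
|x_i^e-x_i^0|_{\rm r}\le2\Gamma,\qquad |p_i^e-x_i^0|_{\rm r}\le2\Gamma. \tag{8}
$$

Since $\nabla\Phi_i(x_i^0)=\frac1E\sum_{e<E}\nabla f_i(p_i^e)$, the last three claims follow from (2) and (8).

For the first claim, fix $e$. Let $u_i=\nabla_wf_i(p_i^e)$ and $\chi=\|u_i-\bar u\|_{\rm r}$. The backbone part of $p_i^e$ differs from its average by $-\frac eE(u_i-\bar u)$. Replacing it by that average changes the family $(u_i)$ by at most $a\chi$. Assumption 4 applies at the resulting points, so $\chi\le\zeta+a\chi$ and $\chi\le2\zeta$. Averaging over $e$ proves the claim.

*Part (iii).* Subtracting $p_i^e=x_i^0-\frac eE\nabla f_i(p_i^e)$ from (4) gives

$$
x_i^e-p_i^e=-\frac1E\sum_{j<e}\big(\nabla f_i(x_i^j)-\nabla f_i(p_i^e)\big)-N_i^e.
$$

By (3) and (8), $|x_i^e-p_i^e|_{\rm r}\le4m\Gamma+(as_w^2+bs_v^2)^{1/2}$. Now apply the first inequality of (3) to

$$
r_i=\frac1E\sum_{e<E}\big(\nabla f_i(x_i^e)-\nabla f_i(p_i^e)\big).\qquad ∎
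$$

### D. Proof of Theorem 1

Write $\operatorname{avg}$ for the total expectation averaged over the $T$ rounds, and put

$$
Z=\frac DT+(1-\omega+am)V+\frac{as_w^2}I+bs_v^2.
$$

This is $E$ times the bracket in (5). Since $\bar{\mathcal G}_T=L\operatorname{avg}(A/a+B/b)$, the bound (5) is equivalent to

$$
\operatorname{avg}\Big(\frac Aa+\frac Bb\Big)\le C\Big(\frac1{\omega a}+\frac1b\Big)Z. \tag{9}
$$

**Step 1: descent of $F$.** Fix $0<\epsilon\le1/4$ and assume $am\le c_0\epsilon^2\omega$, where $c_0\le1/100$ is an absolute constant chosen below. In particular, $a\le1/10$.

We first move the heads while holding the backbone at $w$. By (2), $\nabla_vf_i(w,v_i^e)$ differs from $\nabla_vf_i(x_i^e)$ by at most $\sqrt{ab}\|w_i^e-w\|$. Since $b/E\le1/2$, smoothness and Young's inequality give

$$
\mathbb Ef_i(w,v_i^{e+1})\le\mathbb Ef_i(w,v_i^e)-\frac{11}{16E}\mathbb E\|\nabla_vf_i(x_i^e)\|^2+\frac{4ab}E\mathbb E\|w_i^e-w\|^2+\frac{bs_v^2}{2E}.
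$$

Summing over $e$, averaging over $i$ and applying Lemma 1,

$$
\mathbb EF(w,\mathbf v^+)\le F-\tfrac{11}{16}B+4ab(\sqrt{A+V}+\rho)^2+\tfrac12bs_v^2.
$$

We next move the backbone. With $G'=\nabla_wF(w,\mathbf v^+)$,

$$
F^+\le F(w,\mathbf v^+)-\langle G',\bar Y\rangle+\tfrac a2\|\bar Y\|^2.
$$

By (2) and Lemma 1,

$$
\mathbb E|\langle G'-G,\bar Y\rangle|\le\sqrt{ab}(\sqrt B+s_v)\big(\mathbb E\|\bar Y\|^2\big)^{1/2}\le\tfrac1{16}B+\tfrac12bs_v^2+\big(4ab+\tfrac a2\big)\mathbb E\|\bar Y\|^2.
$$

Therefore, with $\lambda=a+4ab\le1/4$,

$$
\mathbb EF^+\le F-\tfrac58B+4ab(\sqrt{A+V}+\rho)^2+bs_v^2+\mathbb E\big[-\langle G,\bar Y\rangle+\lambda\|\bar Y\|^2\big]. \tag{10}
$$

Lemma 1 and (4) give $\|X_i-g_{i,w}-N_{i,w}^E\|_{\rm r}\le\rho$. A mean minimizes the mean squared deviation, so

$$
\|\mu-G\|\le\rho,\qquad \|X_i-\mu\|_{\rm r}\le\sqrt V+\rho,\qquad \mathbb E\|\bar X-\mu\|^2\le\frac{2s_w^2}I+2\rho^2.
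$$

Apply Lemma 2 with $H=G$ in (10), and use

$$
\|\mu\|^2\ge(1-\epsilon)A-\frac{\rho^2}\epsilon,\qquad (\sqrt V+\rho)^2\le(1+\epsilon)V+\frac{2\rho^2}\epsilon,\qquad \rho^2\le8a^2(A+V)+16ab(B+s_v^2).
$$

For an absolute constant $C_0\ge1$, this yields

$$
\begin{aligned}
\mathbb EF^+\le{}&F-\frac{(1-\epsilon)\omega}2A-\frac58B+\frac{(1+\epsilon)(1-\omega)}2V\\
&+\frac{C_0}\epsilon\Big(am(A+B+V)+\frac{as_w^2}I+bs_v^2\Big).
\end{aligned}
$$

Take $c_0=1/(100C_0)$. The error terms in $A$ and $B$ can then be absorbed, leaving

$$
\frac{(1-2\epsilon)\omega}2A+\frac B2\le F-\mathbb EF^++\frac{(1+\epsilon)(1-\omega)}2V+\frac{C_0}\epsilon\Big(amV+\frac{as_w^2}I+bs_v^2\Big). \tag{11}
$$

With $\epsilon=1/4$, summing over rounds proves (9) whenever $am\le c_0\omega/16$.

For (6), fix $\epsilon$ and let $\eta_w=\eta_v=\eta$ be small. The last term of (11) is $O(\eta^2)$. Summing and dividing by $E\eta$ gives

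$$
(1-2\epsilon)\,\omega\,\bar{\mathcal G}_T\le\frac{2D}{\eta ET}+(1+\epsilon)(1-\omega)\nu^2+O(\eta).
$$

Let $T\to\infty$, then $\eta\to0$, then $\epsilon\to0$.

**Step 2: descent of $\Phi$.** It remains to treat $am>c_0\omega/16$. The hypothesis $\kappa\le c\,\omega$ then gives $\min\{m,1\}^2<16c/c_0$. By choosing $c$ small, we make $m$ smaller than any required absolute constant. In particular,

$$
m\le\tfrac1{12},\qquad \kappa=am^3,\qquad \omega<16m^2/c_0\le\tfrac12.
$$

Let $H=\nabla_w\Phi$ and $K=\|\nabla_v\Phi_i\|_{\rm r}^2$ at the start of the round. Lemma 3(i) and (iii) give

$$
\mathbb E\Phi^+\le\Phi+\mathbb E\big[-\langle H,\bar Y\rangle+a\|\bar Y\|^2\big]-K+\sqrt K\|r_i\|_{\rm r}+3b\big(K+s_v^2+\|r_i\|_{\rm r}^2\big).
$$

By Lemma 3(ii) and (iii),

$$
\|\mu-H\|\le\|r_i\|_{\rm r},\qquad \mathbb E\|\bar X-\mu\|^2\le\|X_i-\mu\|_{\rm r}^2\le\big(3\sqrt V+\|r_i\|_{\rm r}\big)^2.
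$$

In particular, $\|\mu\|^2\ge\frac12\|H\|^2-\|r_i\|_{\rm r}^2$. Lemma 2 with $\lambda=a$ and the bound on $r_i$ now yield

$$
\frac\omega4\|H\|^2+\frac K2\le\Phi-\mathbb E\Phi^++C\big(V+bs_v^2+m^3\Gamma^2\big). \tag{12}
$$

Lemma 3(ii) also gives

$$
A\le2\|H\|^2+8a\Gamma^2,\qquad B_0\le2K+8b\Gamma^2,\qquad B\le2K+32b\Gamma^2. \tag{13}
$$

Substitute the first two bounds into the definition of $\Gamma$. Since $16m^2\le1/2$,

$$
\Gamma^2\le4\big(a\|H\|^2+bK+aV+bs_v^2\big). \tag{14}
$$

Consequently $m^3\Gamma^2\le4(\kappa\|H\|^2+m^4K+V+bs_v^2)$. For small $c$, the first two terms are absorbed by the left side of (12). Hence

$$
\omega\|H\|^2+K\le8(\Phi-\mathbb E\Phi^+)+C(V+bs_v^2).
$$

By Lemma 3(i), the total decrease of $\Phi$ is at most $D+V$. Since $\omega\le1/2$, we have $V\le2Z$, and therefore $\operatorname{avg}(\omega\|H\|^2+K)\le CZ$. Finally, (13), (14) and $m\le1$ give

$$
\frac Aa+\frac Bb\le C\Big(\frac{\|H\|^2}a+\frac Kb+V+bs_v^2\Big).
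$$

Averaging proves (9). ∎

### E. Proof of Proposition 1

Conditionally on the local steps, $\bar Y-\bar X$ has mean zero and second moment at most $\frac\vartheta I\sum_i\|X_i\|^2$. Thus

$$
\mathbb EF^+\le\mathbb EF(w-\bar X,\mathbf v^+)+\tfrac12a\vartheta\|X_i\|_{\rm r}^2.
$$

The first term describes an uncompressed round, so it obeys (11) with $\omega=1$ and $\epsilon=1/4$. By Lemma 1, the second is at most $Ca\vartheta\big(A+V+ab(B+s_v^2)\big)$. For small $c$, its terms in $A$ and $B$ are absorbed. Summing over rounds completes the proof. ∎

### F. Proof of Theorem 2

We work in normalized coordinates, with a scalar head $v$ and initial point zero. Define the orthonormal coordinates

$$
y=\frac1{\sqrt k}\sum_{j\le k}w_j,\qquad \tau=\frac1{\sqrt{d-k}}\sum_{j>k}w_j.
$$

The loss will depend only on $(\tau,y,v)$, so each local update is constant on each of the two groups of entries. Write $\delta y$ and $\delta\tau$ for the local increments in a round. Top-$k$ keeps $\delta y$ and erases $\delta\tau$ whenever

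$$
(1-\omega)(\delta y)^2>\omega(\delta\tau)^2. \tag{15}
$$

Say that a function has *cost* at most $\Theta$ if it satisfies (2) with right side $\Theta^2|x-x'|^2$. Costs are subadditive. The function $\phi(\langle u,w\rangle+\beta v)$ has cost at most $\sup|\phi''|\,(\|u\|^2/a+\beta^2/b)$. Second derivatives are understood almost everywhere.

We construct a loss $f$ of cost at most $1$ with $\sup f-\inf f\le C/a$. As long as all earlier increments of $\tau$ have been erased, each round will satisfy

$$
|\partial_\tau f|\ge1\ \text{at its start},\qquad |\delta\tau|\le7,\qquad (\delta y)^2\ge c\min\{\kappa,1\}. \tag{16}
$$

This suffices. If the constant in the hypothesis is large, (16) implies (15), so (16) holds in every round by induction. Replacing $f$ by $\varrho^2f(\cdot/\varrho)$ with $\varrho^2=aD/C$ preserves the cost, scales the trajectory, and makes the gap at most $D$. In the original coordinates, the squared backbone gradient is then at least $L\varrho^2/a=LD/C$.

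To keep $f$ bounded, we use the odd function $\ell_\Lambda$ with derivative $\min\{1,(2-|z|/\Lambda)_+\}$. It satisfies

$$
\ell_\Lambda(z)=z\ \text{ for }|z|\le\Lambda,\qquad |\ell_\Lambda|\le\tfrac32\Lambda,\qquad |\ell_\Lambda''|\le1/\Lambda.
$$

In this appendix, $\Lambda=100/a\ge100$.

**A periodic potential with exact drift.** Let $\epsilon=\min\{m,1\}/100$, $\alpha=2\pi/E$ and $\chi(u)=u+\epsilon\sin u$. Define

$$
S(\theta)=\chi\big(\chi^{-1}(\theta)+\alpha\big),\qquad q(\theta)=E\big(S(\theta)-\theta\big).
$$

The $E$-th iterate of $S$ is $S^E(\theta)=\theta+2\pi$. Since

$$
q(\chi(u))=2\pi+E\epsilon\big(\sin(u+\alpha)-\sin u\big),
$$

the function $q$ is $2\pi$-periodic, with $|q-2\pi|\le2\pi\epsilon$ and $|q'|\le2\pi\epsilon/(1-\epsilon)$. Its mean is

$$
\frac1{2\pi}\int_0^{2\pi}q(\chi(u))(1+\epsilon\cos u)\,du=2\pi+h,\qquad h=\frac{E\epsilon^2}2\sin\frac{2\pi}E.
$$

Because $E\ge3$, we have $\epsilon^2\le h\le\pi\epsilon^2$. Let $\psi(0)=0$ and $\psi'=2\pi+h-q$. Then $\psi$ is periodic, and $|\psi'|,|\psi''|\le7\epsilon$. Telescoping gives, for every $\theta$,

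$$
\frac1E\sum_{e<E}\psi'(S^e(\theta))=h. \tag{17}
$$

Thus $\psi'$ has spatial mean zero but a positive mean along every orbit.

**Case 1: $b\le a$.** Take

$$
f=-(2\pi+h)\ell_\Lambda(\tau)+\tfrac12\psi(\tau-y).
$$

Its cost is at most $0.07+7\epsilon/a=0.14$. Put $\theta=\tau-y$. While $|\tau|\le\Lambda$,

$$
-\partial_\tau f=2\pi+h-\tfrac12\psi'(\theta)\in[6,7],\qquad -\partial_yf=\tfrac12\psi'(\theta).
$$

A round starting at $\tau=0$ therefore stays in this region, and each step maps $\theta$ to $S(\theta)$. By (17), $\delta y=h/2\ge a^2/(2\cdot10^4)$. Since $\kappa=a^4$, (16) holds.

**Case 2: $a<b\le2000$.** Here the periodic potential drives the head, and the head drives $y$. Set

$$
\beta=\sqrt{b/a},\qquad \lambda=\frac{\beta h}{2(1+\beta^2)},\qquad p=2\pi+h-\beta\lambda,
$$

$$
f=-p\,\ell_\Lambda(\tau)+\frac{\psi(\tau-\beta v)}{1+\beta^2}-\lambda\,\ell_\Lambda(y-v).
$$

The cost is at most $0.07+14\epsilon/(a+b)+0.02<1$. Put $\theta=\tau-\beta v$. While $|\tau|\le\Lambda$ and $|y-v|\le\Lambda$,

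$$
-\partial_\tau f=p-\frac{\psi'(\theta)}{1+\beta^2}\in[6,7],\qquad -\partial_yf=\lambda,\qquad -\partial_vf=\frac{\beta\psi'(\theta)}{1+\beta^2}-\lambda.
$$

A round starting with $\tau=0$ and $y=v$ keeps $|\tau|\le7$ and $|y-v|\le1$. Each step again maps $\theta$ to $S(\theta)$. By (17), $\delta v=2\lambda-\lambda=\delta y$, so the next round also starts with $y=v$. Moreover,

$$
(\delta y)^2=\lambda^2\ge\frac{\epsilon^4a}{16b}\ge c\kappa,
$$

since $\kappa=ab^3$ for $b\le1$ and $\kappa=ab\le2000^2a/b$ for $1<b\le2000$. This proves (16).

**Case 3: $b>2000$.** Now the head crosses one full period in each round. Set

$$
\epsilon'=\frac{\min\{ab,1\}}{10^4},\qquad \varphi(s)=\epsilon'\sin^2(\pi s),\qquad \Lambda'=\min\Big\{\frac b{2000},\frac1a\Big\}\ge1.
$$

Let $\tau_0=0$ and $\tau_{e+1}=\tau_e+(1-\varphi(e/E))/E$. Let $\hat\tau$ be the piecewise linear function on $[0,1]$ with $\hat\tau(e/E)=\tau_e$. Then $1/2\le\hat\tau'\le1$. Define $\lambda>0$ and a function $U$ on $[0,1]$ by

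$$
2\lambda^2=\int_0^1\hat\tau'\varphi\,ds\in\Big[\frac{\epsilon'}4,\frac{\epsilon'}2\Big],\qquad U(0)=0,\qquad U'=-2\lambda^2-\hat\tau\varphi'.
$$

Integration by parts gives $\int_0^1U'=0$, and $U'(0)=U'(1)$. So $U$ extends to a $1$-periodic function with Lipschitz derivative, and $|U''|\le(\pi+2\pi^2)\epsilon'\le23\epsilon'$. Take

$$
f=-\ell_\Lambda(\tau)+P(\tau,v)-\lambda\,\ell_\Lambda(y-v),\qquad P(\tau,v)=\ell_{\Lambda'}(\tau)\varphi(v/\lambda)+U(v/\lambda).
$$

Using $\lambda^2\ge\epsilon'/8$, we find

$$
|P_{\tau\tau}|\le\frac{\epsilon'}{\Lambda'}\le0.2a,\qquad |P_{\tau v}|\le\frac{\pi\epsilon'}\lambda\le0.09\sqrt{ab},\qquad |P_{vv}|\le\frac{(3\pi^2\Lambda'+23)\epsilon'}{\lambda^2}\le0.22b.
$$

Hence $P$ has cost at most $0.31$, and $f$ has cost at most $0.34$.

At the point $\tau=\tau_e$, $y=v=\lambda(t+e/E)$, direct differentiation gives

$$
-\partial_\tau f=1-\varphi(e/E),\qquad -\partial_yf=-\partial_vf=\lambda.
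$$

These points are therefore exactly the local iterates of round $t$. Thus $\partial_\tau f=-1$ at the start of the round, $|\delta\tau|\le1$, and $(\delta y)^2=\lambda^2\ge\epsilon'/8$. Since $\kappa=ab$, (16) holds.

In all three cases, each summand of $f$ is bounded in absolute value by $C/a$, as required. ∎

### G. Proof of Theorem 3

We use the original coordinates. Unless stated otherwise, the initial point is zero and the losses do not depend on the heads.

**Part (ii).** Split the backbone into groups of sizes $k_1$, $k_2$ and $d-k$, where $k_1+k_2=k$. Let $y_1,y_2,\tau$ be the normalized sums over these groups. Terms belonging to an empty group are omitted. Give the two vehicles the losses

$$
f_\pm=\pm\gamma y_1-p\,\ell_{p/L}(\tau).
$$

They are $L$-smooth, their heterogeneity is at most $\gamma$, and the gap is $3p^2/(2L)\le D$.

The noise acts along $y_2$ only. Choose $0=r_0<r_1<\dots<r_E$ with $r_{e+1}^2-r_e^2\le\eta^2\sigma^2$ and with $r_1,\dots,r_E$ linearly independent over $\mathbb Q$. The value $r_E$ can be arbitrarily close to $\eta\sigma\sqrt E$.

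By linear independence, a point $y_2=z\pm r_e$ with $z\in r_E\mathbb Z$ and $0\le e<E$ determines $(z,e)$. At such a point, let the noise move $y_2$ to one of $z\pm r_{e+1}$, with the probabilities that preserve its mean. Elsewhere, let the noise be zero. This oracle is unbiased, and its variance is at most $(r_{e+1}^2-r_e^2)/\eta^2\le\sigma^2$.

In a round starting with $\tau=0$ and $y_2\in r_E\mathbb Z$, each vehicle has

$$
|\delta y_1|=E\eta\gamma,\qquad |\delta y_2|=r_E,\qquad \delta\tau=E\eta p.
$$

Suppose that

$$
\frac{p^2}{d-k}<\min\Big\{\frac{\gamma^2}{k_1},\frac{\sigma^2}{Ek_2}\Big\}.
$$

For $r_E$ close enough to $\eta\sigma\sqrt E$, Top-$k$ erases $\delta\tau$ at both vehicles. The average of their $y_2$-increments lies in $\{0,\pm r_E\}$, so the next round starts in the same way. Thus $\|\nabla_wF\|^2=p^2$ in every round.

The choices $(k_1,k_2)=(k,0)$ and $(0,k)$ prove the first claim. Letting $k\to\infty$ with $k_1/k\to\gamma^2/\nu^2$ proves the second.

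**Lower bound in part (i).** It suffices to obtain each term of $\Psi$, truncated at $LD$, on a separate instance. Part (ii) provides the floor.

*Optimization term.* Take one vehicle with $f=-p\,\ell_\Lambda(\tau)$, where

$$
\tau=\frac1{\sqrt d}\sum_jw_j,\qquad \Lambda=p\Big(\omega E\eta T+\frac1L\Big),\qquad p^2=\frac{2D}{3(\omega E\eta T+1/L)}.
$$

This loss is $L$-smooth and has gap $D$. All entries of each local update are equal, so the server advances $\tau$ by $\omega E\eta p$ per round. All iterates in the first $T$ rounds remain in $[0,\Lambda]$. Hence

$$
\bar{\mathcal G}_T=p^2\ge\tfrac13\min\{LD,\ D/(\omega\eta ET)\}.
$$

*Noise term.* Take one vehicle with $f=Lv^2/2$ and independent symmetric head noise $\pm\sigma$. The expected squared gradient after $j$ steps obeys

$$
u_{j+1}=(1-L\eta)^2u_j+L^2\eta^2\sigma^2.
$$

Choose $v^0$ so that $u_0=\min\{2LD,L\eta\sigma^2/2\}$. The gap is at most $D$, and induction gives $u_j\ge u_0$ for all $j$.

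*Drift term.* Let $p=\min\{\gamma,\sqrt{LD}/a\}$ and $p'=\frac pE\sum_{e<E}(1-L\eta)^e$. Take two losses that depend only on the first backbone entry $y$, with

$$
f_1'(y)=-p+L\min\{y_+,E\eta p\},\qquad f_2'(y)=p'.
$$

They are $L$-smooth, and $|f_1'-f_2'|/2\le\gamma$. From $y=0$, the local updates are $E\eta p'$ and $-E\eta p'$. Each has one nonzero entry, so it survives Top-$k$, and the server never moves.

For $e<E$, we have $eL\eta/2\le1-(1-L\eta)^e\le eL\eta$. Since $E\ge2$, it follows that $ap/8\le p-p'\le ap/2$. The gap is $(p-p')^2/(4L)\le D$, and

$$
\bar{\mathcal G}_T=\frac{(p-p')^2}4\ge\frac{\min\{a^2\gamma^2,LD\}}{256}.
$$

**Upper bound in part (i).** Here $\kappa=a^4$, and Theorem 1 gives

$$
\bar{\mathcal G}_T\le\frac C\omega\Big[\frac D{\eta ET}+(1-\omega)\nu^2+a^2\nu^2+L\eta\sigma^2\Big].
$$

For the last two terms, write $1/\omega=1+(1-\omega)/\omega$. Their sum is at most $2\nu^2$, and also at most $a^2\gamma^2+2L\eta\sigma^2$. This gives $\bar{\mathcal G}_T\le C\Psi(\eta)$. ∎

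### H. Proof of Corollary 1

Put $J=LD/(\omega T)$. Then

$$
\Psi=\frac Ja+\frac{1-\omega}\omega\nu^2+\frac{a\sigma^2}E+a^2\gamma^2.
$$

For any fixed constant $c_1>0$, its infimum over $0<a\le c_1\omega^{1/4}$ is of order

$$
\frac J{\omega^{1/4}}+\frac{1-\omega}\omega\nu^2+\sqrt{\frac{J\sigma^2}E}+(J\gamma)^{2/3}. \tag{18}
$$

The lower estimate follows from the arithmetic–geometric mean inequality. For the upper estimate, take $a=\min\{c_1\omega^{1/4},\sqrt{JE}/\sigma,(J/\gamma^2)^{1/3}\}$, omitting entries with a zero denominator.

The expression (18) is of order $\Psi^\star$. This is immediate for $\omega\ge1/2$. For $\omega<1/2$, each of its last two terms is at most $J+\nu^2$, so the first two terms dominate in both expressions.

The upper bound now follows from Theorem 3(i) with small $c_1$. For the lower bound, apply Theorem 3(i) when $a^4\le C\omega$ and Theorem 2 when $C\omega<a^4\le1$. ∎
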